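\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{rem}{\bf Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hd}{\mathrm{h}}
\newcommand{\sft}{\mathrm{s}}
\allowdisplaybreaks

\title{Quadratic Signaling with Prior Mismatch around the Team Setup: Continuity for Finite-Variance Priors and Sharp Worst-Case Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder commits to a policy for sending a source over a Gaussian channel, and a decoder estimates the source using a different prior. Kaz{\i}kl{\i}, Sar{\i}ta\c{s}, Gezici and Y\"uksel showed that the encoder's Stackelberg cost is continuous at identical priors in the scalar Gaussian case, and gave semicontinuity results for other priors. We prove continuity at identical priors for all finite-variance priors in all dimensions, even when the decoder's prior converges only weakly. We also bound the loss caused by the mismatch. Let $\varepsilon$ be the quadratic Wasserstein distance between the priors and $V$ the team cost. Under a hard power constraint the loss is $O((V\varepsilon)^{2/3}+\varepsilon^2)$, with an absolute constant. Under a soft power constraint it is $O(\sqrt V\varepsilon+\varepsilon^2)$, and it is $O(\varepsilon^{4/3}+\varepsilon^2)$ when the dimensions and the price of power are fixed and the encoder's prior is supported in a fixed ball. For two priors in a fixed ball, the corresponding exponents in total variation are $1$ and $2$. Scalar examples show that none of the exponents $2/3$, $4/3$, $1$ and $2$ can be increased in these uniform bounds. The example for $2/3$ uses a small power budget.
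\end{abstract}

\section{Introduction}
A decoder that works with the wrong source distribution makes systematic errors. An encoder that knows the decoder's model, and can commit to its own policy, may offset some of these errors. Since the two decision makers evaluate the same distortion under different priors, the design problem is a Stackelberg game. It was formulated for quadratic costs and a Gaussian channel in \cite{KSGY}.

The main theorem of \cite{KSGY} addresses whether the encoder's cost approaches the team optimum as the two priors approach each other. It gives continuity for scalar Gaussian priors and one-sided statements for other priors. In this paper we prove continuity for arbitrary priors with finite variance, and we study how fast the loss vanishes. The answer depends on how power is constrained. For bounded sources, a price on power makes the loss vanish faster than the Wasserstein distance between the priors. With a power budget, the loss can vanish more slowly than this distance.

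\subsection{Preliminaries}
The source $M$ takes values in $\R^d$. An encoder is a stochastic kernel that maps $M$ to an input $X\in\R^k$. The decoder observes $Y=X+Z$, where $Z\sim\mathcal N(0,I_k)$ is independent of $(M,X)$ and has density $\varphi$. Any other noise level can be absorbed into the power constraint. The encoder's prior is $\mu$ and the decoder's prior is $\nu$. \emph{All priors in this paper have finite second moments.} We write $\E_\mu$ and $\|\cdot\|_\mu$ for the expectation and the $L^2$ norm when $M\sim\mu$. The quadratic Wasserstein distance is $W_2$, and $\|\mu-\nu\|_{\TV}=|\mu-\nu|(\R^d)$.

Given the encoder, the decoder's best response is
\begin{equation}\label{eq:br}
g_\nu(y)=\E_\nu[M\mid Y=y]=\frac{\E_\nu[M\varphi(y-X)]}{\E_\nu[\varphi(y-X)]},
\end{equation}
which is unique up to Lebesgue null sets. For $\lambda>0$ and $P>0$, the encoder's Stackelberg costs under the soft and the hard power constraint are
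\begin{align*}
J_\sft(\mu,\nu)&=\inf\ \E_\mu\big[|M-g_\nu(Y)|^2+\lambda|X|^2\big],\\
J_\hd(\mu,\nu)&=\inf\big\{\E_\mu|M-g_\nu(Y)|^2:\ \E_\mu|X|^2\le P\big\}.
\end{align*}
The infima are over encoders, and they equal the equilibrium costs whenever an equilibrium exists. We drop the subscript when a statement covers both cases or the case is clear. The \emph{team cost} and the \emph{mismatch loss} are
\[
V(\mu)=J(\mu,\mu),\qquad R(\mu,\nu)=J(\mu,\nu)-V(\mu).
\]

For every encoder and every decoder $g$,
\begin{equation}\label{eq:orth}
\|M-g(Y)\|_\mu^2=\|M-g_\mu(Y)\|_\mu^2+\|g(Y)-g_\mu(Y)\|_\mu^2 .
\end{equation}
Hence $V(\mu)$ is the infimum of the cost over all admissible encoder--decoder pairs, and $R\ge0$. Moreover,
\begin{equation}\label{eq:Vlip}
\big|\sqrt{V(\mu)}-\sqrt{V(\nu)}\big|\le W_2(\mu,\nu).
\end{equation}
To see this, place an optimal transport kernel from $\mu$ to $\nu$ in front of any pair designed for $\nu$, apply Minkowski's inequality, and then exchange the two priors. This is the coupling argument of \cite{GrayDavisson}.

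For the soft constraint and a decoder $g$, we use the notation
\[
c_g(m,x)=\E|m-g(x+Z)|^2+\lambda|x|^2,\qquad F_g(m)=\inf_x c_g(m,x).
\]
By Minkowski's inequality, $\sqrt{F_g}$ is $1$-Lipschitz unless it is identically infinite. Under either constraint, we write $a_g(x)=\E[g(x+Z)]$ for bounded $g$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Literature Review}
Signaling between decision makers with different objectives goes back to \cite{CrawfordSobel}, and the version with commitment to \cite{KamenicaGentzkow}. Subjective priors are treated in \cite{Basar85,AlonsoCamara}. In hypothesis testing, small misalignments of priors and costs can change the Stackelberg policies discontinuously \cite{SGY19}. The recent works \cite{Munif,Gradwohl} vary the preferences of the players rather than their priors.

The closest result is \cite[Theorem~II.1]{KSGY}. It states that $J$ is upper semicontinuous as $\mu\to\nu$ in $W_2$, lower semicontinuous as $\nu\to\mu$, and continuous at identical priors when both priors are scalar Gaussian. It states no rate. That paper notes that its Gaussian argument does not cover vector sources with unrestricted encoders, and it leaves rates under total variation open.

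Continuity of the minimum mean squared error (MMSE) for a fixed channel is studied in \cite{WuVerdu12}, and robustness to incorrect priors in stochastic control in \cite{KaraYuksel}. The excess error of a mismatched posterior mean in Gaussian noise is studied in \cite{Verdu10,ChenWu}. There the source enters the channel directly, whereas an optimal encoder can be discontinuous or randomized. Optimality conditions for the team problem are given in \cite{Akyol14}.

Our proofs are related to several earlier ideas. The fact that a soft-constrained best response does not depend on the encoder's prior is observed in \cite[Section~III]{KSGY} for affine Nash equilibria. Making two distributions nearly indistinguishable by one randomization, calibrated to a Wasserstein distance, is an idea from the privacy literature \cite{SWC}. Linear programs for such kernels appear in \cite{GeumlekChaudhuri}, and transport of several measures by one kernel is studied in \cite{WangZhang}. Lemma~\ref{lem:mask} is a statement of this kind. We prove it for use as a tool and do not count it as a contribution. Finally, the exponent $4/3$ is analogous to the stability exponent of \cite{CDM} for pushforwards by optimal transport maps. That result assumes a bounded density, whose role is played here by team optimality.

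\subsection{Contributions}
\begin{enumerate}[(i)]
\item For all finite-variance priors and both constraints, we bound the mismatch loss in terms of $W_2$ with absolute constants. The exponent is $2/3$ for the hard constraint and $1$ for the soft constraint. The latter improves to $4/3$, with a constant depending on the problem parameters, when the encoder's prior has bounded support (Theorem~\ref{thm:main}).
\item We prove joint continuity at identical priors when the encoder's prior converges in $W_2$ and the decoder's prior converges weakly (Theorem~\ref{thm:weak}). For finite-variance priors, this contains all four parts of \cite[Theorem~II.1]{KSGY}.
\item For priors with bounded support, we obtain rates under total variation (Theorem~\ref{thm:tv}).
\item We show by scalar examples that the exponents $2/3$ and $4/3$, and both total variation exponents, are optimal in the worst case (Theorems~\ref{thm:hard} and~\ref{thm:soft}). The example for $2/3$ requires a small power budget.
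\end{enumerate}

\section{Continuity and Robustness Rates around the Team Setup}

\subsection{Perturbations in the Wasserstein Metric}
The following theorem is the main result.

\begin{thm}\label{thm:main}
Let $\mu$ and $\nu$ be priors on $\R^d$ with finite second moments, and let $\varepsilon=W_2(\mu,\nu)$.
\begin{enumerate}[(i)]
\item Under a hard power constraint,
\[
0\le\sqrt{J_\hd(\mu,\nu)}-\sqrt{V_\hd(\mu)}\le 10\,V_\hd(\mu)^{1/6}\varepsilon^{2/3}+13\,\varepsilon .
\]
\item Under a soft power constraint,
\[
\big|\sqrt{J_\sft(\mu,\nu)}-\sqrt{V_\sft(\nu)}\big|\le\varepsilon,\qquad 0\le\sqrt{J_\sft(\mu,\nu)}-\sqrt{V_\sft(\mu)}\le2\varepsilon .
\]
\item If $\mu$ is supported in a ball of radius $L$, then
\[
R_\sft(\mu,\nu)\le C\,(\varepsilon^{4/3}+\varepsilon^2),
\]
where $C$ depends only on $d$, $k$, $L$ and $\lambda$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:coupling}
The proof of upper semicontinuity in \cite{KSGY} places a transport kernel from $\mu$ to $\nu$ in front of a team encoder for $\nu$. If the decoder responded with the team decoder, this would give $\sqrt{J(\mu,\nu)}\le\sqrt{V(\nu)}+\varepsilon$ under both constraints. However, the decoder believes that the input of the transport kernel has law $\nu$, so its response is in general different. Part (ii) proves this inequality for the soft constraint with another encoder. For the hard constraint the inequality is false; see Remark~\ref{rem:false}. The semicontinuity stated in \cite{KSGY} remains true, and our proofs do not use it.
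\end{rem}

The proof needs two lemmas, which are proved in Sections~\ref{app:team} and~\ref{app:mask}.

\begin{lem}\label{lem:team}
Under either constraint, $V(\mu)$ is attained by an encoder with $\E_\mu X=0$. Under the soft constraint this encoder can be chosen so that, with $g=g_\mu$, it is concentrated on the minimizers of $c_g(m,\cdot)$ for every $m\in\R^d$.
\end{lem}

\begin{lem}\label{lem:mask}
Let $0<\eta<1$ and $\varepsilon'>W_2(\mu,\nu)$. There is a kernel from $M$ to a random vector $S\in\R^d$ with finitely many values such that the laws $\mu_S$ and $\nu_S$ of $S$ under the two priors satisfy
\[
|\nu_S-\mu_S|\le\eta\,(\nu_S+\mu_S),\qquad
\|M-S\|_\mu^2+\|M-S\|_\nu^2\le 4(\varepsilon'/\eta)^2 .
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(i) The lower bound is $R\ge0$. For the upper bound we may assume $\varepsilon>0$. Fix $\eta\in(0,1/2]$ and $\varepsilon'>\varepsilon$, and take $S$ from Lemma~\ref{lem:mask}. Put
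\[
\alpha_\mu=\|M-S\|_\mu,\qquad \alpha_\nu=\|M-S\|_\nu,\qquad \Lambda=\frac{1+\eta}{1-\eta},\qquad
\Gamma=\frac{\Lambda+\Lambda^{-1}}2=\frac{1+\eta^2}{1-\eta^2}.
\]
Let the encoder generate $S$ and then apply a team-optimal encoder for $\mu_S$. This meets the power constraint under $\mu$. Write $h_\mu=\E_\mu[S\mid Y]$ and $h_\nu=\E_\nu[S\mid Y]$. By \eqref{eq:Vlip},
\begin{equation}\label{eq:h1}
\|S-h_\mu\|_\mu=\sqrt{V(\mu_S)}\le\sqrt{V(\mu)}+\alpha_\mu .
\end{equation}

The law of $(S,Y)$ under $\nu$ has density $f=\nu_S(S)/\mu_S(S)\in[\Lambda^{-1},\Lambda]$ with respect to its law under $\mu$. Let $\bar f=\E_\mu[f\mid Y]$. Bayes' rule gives
\[
h_\nu-h_\mu=\E_\mu\big[(S-h_\mu)(f/\bar f-1)\mid Y\big].
\]
Since $(\Lambda-f)(f-\Lambda^{-1})\ge0$, we have $\E_\mu[f^2\mid Y]\le2\Gamma\bar f-1\le\Gamma^2\bar f^2$. The conditional Cauchy--Schwarz inequality therefore yields $\|h_\nu-h_\mu\|_\mu^2\le(\Gamma^2-1)\|S-h_\mu\|_\mu^2$. By orthogonality,
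\begin{equation}\label{eq:h2}
\|S-h_\nu\|_\mu\le\Gamma\,\|S-h_\mu\|_\mu .
\end{equation}
Next, $h_\nu-g_\nu(Y)=\E_\nu[S-M\mid Y]$ and $\bar f\ge\Lambda^{-1}$, so
\begin{equation}\label{eq:h3}
\|h_\nu-g_\nu(Y)\|_\mu\le\sqrt\Lambda\,\|h_\nu-g_\nu(Y)\|_\nu\le\sqrt\Lambda\,\alpha_\nu .
\end{equation}

For $\eta\le1/2$ we have $\Lambda\le3$ and $\Gamma\le1+\frac83\eta^2\le\frac53$. The triangle inequality and \eqref{eq:h1}--\eqref{eq:h3} give
\begin{align*}
\sqrt{J(\mu,\nu)}&\le\Gamma\sqrt{V(\mu)}+\tfrac83\alpha_\mu+\sqrt3\,\alpha_\nu\\
&\le\sqrt{V(\mu)}+3\eta^2\sqrt{V(\mu)}+\frac{13\,\varepsilon'}{2\eta},
\end{align*}
where the last step uses $2\sqrt{64/9+3}<13/2$. Let $\varepsilon'\downarrow\varepsilon$ and choose $\eta=\min\{1/2,(\varepsilon/\sqrt{V(\mu)})^{1/3}\}$, with $\eta=1/2$ if $V(\mu)=0$. This proves (i).

(ii) Let the encoder announce the policy of Lemma~\ref{lem:team} for the prior $\nu$. The decoder responds with the team decoder $g$ for $\nu$. Since the policy minimizes $c_g(m,\cdot)$ at every $m$, its cost under $\mu$ is $\int F_g\,d\mu$, while $\int F_g\,d\nu=V(\nu)$. As $\sqrt{F_g}$ is $1$-Lipschitz, an optimal coupling gives
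\[
\sqrt{J(\mu,\nu)}\le\Big(\int F_g\,d\mu\Big)^{1/2}\le\sqrt{V(\nu)}+\varepsilon .
\]
The other inequalities follow from $J(\mu,\nu)\ge V(\mu)$ and \eqref{eq:Vlip}.

(iii) Let $\Pi$ be the projection onto the closed ball that supports $\mu$. Let the encoder apply $\Pi$ and then the policy of Lemma~\ref{lem:team} for $\mu$. This encoder is team optimal for $\mu$. Write $g=g_\mu$ and $a=a_g$. Both take values in the ball, so $c_g(m,0)\le4L^2$ for $m$ in the ball. Hence all inputs satisfy $|x|\le B:=2L/\sqrt\lambda$.

Let $(M,M')$ be an optimal coupling of $(\mu,\nu)$. Let $X$ and $X'$ be generated by the encoder from $M$ and $M'$, respectively. Define
\[
r=c_g(M,X')-c_g(M,X)\ge0,\qquad D=\big(a(X')-a(X),\ \sqrt\lambda\,(X'-X)\big)\in\R^{d+k}.
\]
The difference $c_g(m,x)-|m|^2+2\langle m,a(x)\rangle$ does not depend on $m$, and $c_g(\Pi M',X')\le c_g(\Pi M',X)$. Therefore $r\le2\langle\Pi M'-M,\,a(X')-a(X)\rangle$. Since $|\Pi M'-M|\le|M'-M|$ and $|a(X')-a(X)|\le2L$,
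\begin{equation}\label{eq:r1}
\E r\le2\varepsilon\sqrt{2L\,\E|D|}.
\end{equation}

Team optimality gives an inequality in the opposite direction. Let $A$ be an event determined by $(M,M',X,X')$. Put $\tilde X=X'$ on $A$ and $\tilde X=X$ otherwise, and let $\bar x=\E\tilde X$ and $\beta=\E[M-a(\tilde X)]$. The input $\tilde X-\bar x$ and the decoder $y\mapsto g(y+\bar x)+\beta$ form a pair for the source $M$, with cost
\[
V(\mu)+\E[r\mathbf 1_A]-|\beta|^2-\lambda|\bar x|^2 .
\]
This is at least $V(\mu)$. Taking $A=\emptyset$ gives $\E a(X)=\E M$ and $\E X=0$. For general $A$ we then obtain $|\E[D\mathbf 1_A]|^2\le\E r$. Applying this to $\{D_i>0\}$ and $\{D_i<0\}$ for each coordinate $i$ yields
\begin{equation}\label{eq:r2}
\E|D|\le2(d+k)\sqrt{\E r}.
\end{equation}
From \eqref{eq:r1} and \eqref{eq:r2} we get $(\E|D|)^{3/2}\le8(d+k)^2\sqrt{2L}\,\varepsilon$. In particular, $\E|X'-X|\le C\varepsilon^{2/3}$.

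It remains to compare the two decoders. Let $\psi(y,x)=\exp(\langle y,x\rangle-|x|^2/2)$. For $|x|\le B$,
\begin{equation}\label{eq:psi}
e^{-B|y|-B^2/2}\le\psi(y,x)\le e^{B|y|},\qquad|\nabla_x\psi(y,x)|\le(|y|+B)e^{B|y|}.
\end{equation}
By \eqref{eq:br}, $\E[(M-g(y))\psi(y,X)]=0$, and hence
\[
g_\nu(y)-g(y)=\frac{\E\big[(M'-M)\psi(y,X')+(M-g(y))(\psi(y,X')-\psi(y,X))\big]}{\E\,\psi(y,X')} .
\]
Thus $|g_\nu(y)-g(y)|\le C(\varepsilon+\varepsilon^{2/3})e^{(2B+1)|y|}$. Since $|Y|\le B+|Z|$, the claim follows from \eqref{eq:orth}.
\end{IEEEproof}

\subsection{Weak Convergence and Total Variation}
Theorem~\ref{thm:main} and \eqref{eq:Vlip} imply that $J$ is jointly continuous in $W_2$ at every pair of identical priors. Less is needed of the decoder's prior, whose moments may even diverge along the sequence. The reason is that the encoder can send large source values to distant inputs, where they have little influence on the estimate.

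\begin{thm}\label{thm:weak}
Let $\mu$, $\mu_n$ and $\nu_n$ have finite second moments. If $W_2(\mu_n,\mu)\to0$ and $\nu_n\to\mu$ weakly, then $J(\mu_n,\nu_n)\to V(\mu)$ under either power constraint.
\end{thm}
\begin{IEEEproof}
See Section~\ref{app:weak}.
\end{IEEEproof}

\begin{rem}
For the encoder's prior, neither weak nor total variation convergence suffices. If $\mu_n=(1-n^{-2})\delta_0+n^{-2}\delta_n$, then $J(\mu_n,\delta_0)=1$, whereas $V(\delta_0)=0$. A rate in total variation therefore requires some control of the tails.
\end{rem}

\begin{thm}\label{thm:tv}
If $\mu$ and $\nu$ are supported in a common ball of radius $L$, then
\[
R_\hd(\mu,\nu)\le4L^2\|\mu-\nu\|_{\TV},\qquad R_\sft(\mu,\nu)\le C\|\mu-\nu\|_{\TV}^2,
\]
where $C$ depends only on $k$, $L$ and $\lambda$.
\end{thm}
\begin{IEEEproof}
See Section~\ref{app:tv}.
\end{IEEEproof}

\section{The Exponents Are Optimal in the Worst Case}
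In this section $d=k=1$. The examples start from a source value at which the team encoder is indifferent between two inputs. We spread this value over a small interval and let the priors disagree about how the mass is distributed there. The next lemma bounds the cost of every encoder for such a pair of priors.

\begin{lem}\label{lem:split}
Let $N$ and $U$ be bounded random variables with $|U|\le1$ and $\E U=0$. Let $s>0$, and suppose that $U$ is a function of $M=N+sU$. Let $\rho$ and $\mu$ be the laws of $N$ and $M$, and let $d\nu=(1+\eta U)\,d\mu$ with $0<\eta\le1$. For an admissible encoder, let $j$ be its cost against $g_\nu$ and let $\beta=\E_\mu[M-g_\nu(Y)]$. Then, under either constraint,
\[
j\ge V(\mu)+\beta^2,\qquad j\ge V(\rho)+\beta^2-\frac{2s\beta}{\eta}-s^2\E U^2 .
\]
\end{lem}
\begin{IEEEproof}
Replacing $g_\nu$ by $g_\nu+\beta$ lowers the cost by $\beta^2$, which gives the first bound. Since $\E_\nu[M-g_\nu(Y)]=0$, we have $\E_\mu[U(M-g_\nu(Y))]=-\beta/\eta$. Hence
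\[
\E_\mu(N-g_\nu(Y))^2=\E_\mu(M-g_\nu(Y))^2+\frac{2s\beta}{\eta}+s^2\E U^2,\qquad\E_\mu[N-g_\nu(Y)]=\beta .
\]
The conditional law of $X$ given $N$ is an admissible encoder for $\rho$. Pairing it with $g_\nu+\beta$ gives the second bound.
\end{IEEEproof}

Both constructions use $N\sim\rho_p=(1-p)\delta_0+p\delta_1$ with $p$ small. Put $\ell=\log(1/p)$. Consider an encoder with $\E X=0$ and $\E X^2\le1$, its posterior mean $g$, and $a=a_g$. By Jensen's inequality the density of $Y$ is at least $e^{-1/2}\varphi$. Also $\E g(Y)^2\le\E g(Y)=p$. The Cauchy--Schwarz inequality gives $a(x)\le e^{x^2/2}(\E g(Z)^2)^{1/2}$. Consequently,
\begin{equation}\label{eq:rare}
\E g(Z)^2\le2p,\qquad a(x)\le\sqrt2\,p^{1/4}\quad\text{whenever }x^2\le\ell/2 .
\end{equation}
By orthogonality,
\begin{equation}\label{eq:mmse}
\E(N-g(Y))^2=p\big(1-\E[a(X)\mid N=1]\big).
\end{equation}
Finally, a threshold at $2\sqrt\ell$ distinguishes the inputs $0$ and $4\sqrt\ell$ with error probability at most $e^{-2\ell}=p^2$.

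\subsection{Hard Power Constraint}

\begin{thm}\label{thm:hard}
Let $d=k=1$.
\begin{enumerate}[(i)]
\item For every sufficiently small $P>0$ there is $c>0$ such that, for all $v,\varepsilon>0$,
\[
c\max\{(v\varepsilon)^{2/3},\varepsilon^2\}\ \le\sup_{V_\hd(\mu)\le v,\ W_2(\mu,\nu)\le\varepsilon}R_\hd(\mu,\nu)\ \le\ 575\max\{(v\varepsilon)^{2/3},\varepsilon^2\}.
\]
For $v=1$ and $\varepsilon\le1$, the lower bound holds with priors supported in $[0,2]$.
\item For every $P>0$ there are pairs of distinct priors on $\{0,1\}$ with $\|\mu-\nu\|_{\TV}\to0$ and $R_\hd(\mu,\nu)\ge\frac14\|\mu-\nu\|_{\TV}$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
(i) Let $\Delta=\sqrt{J(\mu,\nu)}-\sqrt{V(\mu)}$, so that $R\le\Delta(\Delta+2\sqrt v)$. Theorem~\ref{thm:main}(i) gives $\Delta\le23v^{1/6}\varepsilon^{2/3}$ if $\varepsilon\le\sqrt v$, and $\Delta\le23\varepsilon$ otherwise. This proves the upper bound.

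For the lower bound, write $P=p\ell/2$ with $p$ small. Take a centered team-optimal encoder for $N\sim\rho_p$, with decoder $g$ and $a=a_g$. We first show that this encoder randomizes. A competing policy sends $4\sqrt\ell$ with probability $1/32$ when $N=1$, and sends $0$ in all other cases. It has power $P$, and with threshold decoding its distortion is at most $\frac{31}{32}p+p^2$. By \eqref{eq:mmse}, the optimal encoder therefore satisfies $\E[a(X)\mid N=1]\ge\frac1{32}-p$. On the other hand, $\E[X^2\mid N=1]\le\ell/2$, so \eqref{eq:rare} shows that $a(X)\le\sqrt2p^{1/4}$ with positive probability given $N=1$. For small $p$, it follows that $a(X)$ is not constant given $N=1$.

Put $U=0$ on $\{N=0\}$. On $\{N=1\}$, let $U$ be uniform on $[-1,1]$ and coupled with $X$ so that $a(X)$ is a nondecreasing function of $U$. Then $\kappa:=\E[Ua(X)]\in(0,1]$. For $0<\eta\le1$, let $s=\kappa\eta^2/2$ and define $\mu,\nu$ as in Lemma~\ref{lem:split}. They are supported in $[0,2]$, so $V(\mu)\le1$.

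Using the same $X$ and $g$ for the source $N+sU$ gives
\[
V(\mu)\le V(\rho_p)-2s\kappa+ps^2 .
\]
Minimizing the second bound of Lemma~\ref{lem:split} over $\beta$ gives
\[
J(\mu,\nu)\ge V(\rho_p)-s^2/\eta^2-ps^2 .
\]
Since $p\le1/2$, we obtain $R(\mu,\nu)\ge2s\kappa-2s^2/\eta^2$. The map $u\mapsto u+\eta(u^2-1)/2$ transports the density $(1+\eta u)/2$ on $[-1,1]$ to the uniform density, so $W_2(\mu,\nu)\le s\eta/2$. In summary,
\begin{equation}\label{eq:example}
R(\mu,\nu)\ge\kappa^2\eta^2/2,\qquad W_2(\mu,\nu)\le\eta^3,\qquad V(\mu)\le1 .
\end{equation}
If $\varepsilon\le\sqrt v$, take $\eta=(\varepsilon/\sqrt v)^{1/3}$ and multiply the source by $\sqrt v$. This multiplies costs by $v$ and $W_2$ by $\sqrt v$, and gives $R\ge\frac12\kappa^2(v\varepsilon)^{2/3}$. If $\varepsilon>\sqrt v$, use $R(\delta_0,\delta_\varepsilon)=\varepsilon^2$.

(ii) Let $\mu=(1-w)\delta_0+w\delta_1$ and $\nu=\delta_0$. Then $J(\mu,\nu)=w$ and $\|\mu-\nu\|_{\TV}=2w$. The encoder $X=\sqrt{P/w}\,M$ with threshold decoding shows that $V(\mu)\le e^{-P/(8w)}$, which is at most $w/2$ for small $w$.
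\end{IEEEproof}

\begin{rem}\label{rem:false}
Suppose that $\sqrt{J_\hd(\mu,\nu)}\le\sqrt{V_\hd(\nu)}+CW_2(\mu,\nu)$ held for some constant $C$. By \eqref{eq:Vlip}, the priors in \eqref{eq:example} would then have $R=O(\eta^3)$, a contradiction. Thus Theorem~\ref{thm:main}(ii) does not extend to the hard constraint with any constant.
\end{rem}

\subsection{Soft Power Constraint}
Under a price on power, nothing forces the encoder to randomize at an atom. The example instead places a small amount of mass near a jump of the team encoder.

\begin{thm}\label{thm:soft}
Let $d=k=1$. For every $\lambda>0$ there are $L,c>0$ and pairs of distinct priors $\mu_n,\nu_n$, each supported on four points of $[-L,L]$, such that $W_2(\mu_n,\nu_n)\to0$, $\|\mu_n-\nu_n\|_{\TV}\to0$, and
\[
R_\sft(\mu_n,\nu_n)\ge c\max\big\{W_2(\mu_n,\nu_n)^{4/3},\ \|\mu_n-\nu_n\|_{\TV}^2\big\}.
\]
\end{thm}
\begin{IEEEproof}
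See Section~\ref{app:soft}.
\end{IEEEproof}

\section{Concluding Remarks}
We have shown that the encoder's Stackelberg cost is continuous at identical priors for all finite-variance sources, in any dimension and under either power constraint. For bounded sources, the worst-case exponents of the mismatch loss are $2/3$ in $W_2$ and $1$ in total variation under a hard constraint. They are $4/3$ and $2$ under a soft constraint. The bound with exponent $2/3$ needs no boundedness assumption.

The lower bounds concern families in which both priors vary, so faster rates at a particular prior are not excluded. We have proved optimality of the exponent $2/3$ only for small power budgets. For the soft constraint, we have not determined whether the exponent $4/3$ holds for unbounded sources or with a constant independent of the dimensions.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:team}}\label{app:team}
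We use a standard compactness argument; see \cite{WuVerdu11} for a similar one. Along a minimizing sequence of encoders, $\E_\mu|X|^2$ is bounded. The laws of $(M,X)$ therefore converge weakly along a subsequence, and the limit has first marginal $\mu$. Let $q_0(y)$, $q_1(y)$ and $q_2(y)$ be the expectations of $\varphi(y-X)$, $M\varphi(y-X)$ and $|M|^2\varphi(y-X)$. They converge for each $y$, since the law of $M$ is fixed and has a finite second moment. The MMSE equals $\int(q_2-|q_1|^2/q_0)\,dy$, and the integrand is nonnegative. Fatou's lemma and lower semicontinuity of the power show that the limit is admissible and optimal. Subtracting $\E_\mu X$ from the input preserves the MMSE and does not increase the power.

For the soft constraint, let $g$ be the corresponding decoder. The function $c_g$ is lower semicontinuous by Fatou's lemma, and $c_g(m,x)\ge\lambda|x|^2$. Hence $F_g(m)$ is attained for each $m$. A Borel function on $\R^d\times\R^k$ that is lower semicontinuous in its second argument, and attains its infimum in that argument, has a Borel minimizing selection \cite{BrownPurves}. Using such a selection as an encoder shows that $\int F_g\,d\mu\ge V(\mu)=\E_\mu c_g(M,X)$. Thus $c_g(M,X)=F_g(M)$ almost surely. Replace the optimal encoder by the selection on the exceptional $\mu$-null set of source values. This changes neither $g$ nor the cost.

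\subsection{Proof of Lemma~\ref{lem:mask}}\label{app:mask}
First suppose that $\omega=\mu+\nu$ has finite support $\mathcal A$, and put $\theta(m)=(\nu(m)-\mu(m))/(\eta\,\omega(m))$. Consider the linear program over kernels $Q$ on $\mathcal A$ that minimizes $\sum_{m,s}\omega(m)Q(s|m)|m-s|^2$ subject to
\[
\sum_m\omega(m)Q(s|m)(\pm\theta(m)-1)\le0\qquad(s\in\mathcal A).
\]
These constraints are the first inequality of the lemma, and constant kernels satisfy them. We show that the value is at most $4W_2(\mu,\nu)^2/\eta^2$. Let $H(s)$ be the difference of the two nonnegative multipliers at $s$; their sum is at least $|H(s)|$. By linear programming duality, it suffices to bound $\sum_m\omega(m)\mathcal L(m)$ for every $H:\mathcal A\to\R$, where
\[
\mathcal L(m)=\min_{s\in\mathcal A}\big\{|m-s|^2+\theta(m)H(s)-|H(s)|\big\}.
\]

With $H_\pm=\max\{\pm H,0\}$, define
\[
G_\pm(m)=\max_{s\in\mathcal A}\big\{\sqrt{H_\pm(s)}-\sqrt2\,|m-s|\big\}.
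\]
These functions are $\sqrt2$-Lipschitz, and $G_\pm\ge\sqrt{H_\pm}$. We claim that, at each $m$,
\begin{equation}\label{eq:claim}
\mathcal L\le(\theta-\tfrac12)G_+^2-(\theta+\tfrac12)G_-^2 .
\end{equation}
By the symmetry $(H,\theta)\mapsto(-H,-\theta)$ we may assume $\theta(m)\ge0$. If $G_\pm(m)>0$, a maximizer $s$ in its definition satisfies $\pm H(s)\ge G_\pm(m)^2+2|m-s|^2$. Substituting this $s$ into $\mathcal L$ gives
\begin{equation}\label{eq:options}
\mathcal L\le-(1+\theta)G_-^2\ \text{ if }G_->0,\qquad
\mathcal L\le-(1-\theta)G_+^2\ \text{ if }G_+>0\text{ and }\theta\le\tfrac12 .
\end{equation}
Suppose $\theta>1/2$. If $G_->0$, then \eqref{eq:options} implies \eqref{eq:claim}. If $G_-=0$, then $0\le H(m)\le G_+^2$, and the choice $s=m$ gives $\mathcal L\le(\theta-1)H(m)\le(\theta-\frac12)G_+^2$.

Suppose now $0\le\theta\le1/2$, and let $T=\max\{(1-\theta)G_+^2,(1+\theta)G_-^2\}$. Then $\mathcal L\le-T$, by \eqref{eq:options} if $T>0$ and by the choice $s=m$ if $T=0$. Moreover,
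\[
(\tfrac12-\theta)G_+^2+(\tfrac12+\theta)G_-^2\le T\Big(\frac{1/2-\theta}{1-\theta}+\frac{1/2+\theta}{1+\theta}\Big)=T\,\frac{1-2\theta^2}{1-\theta^2}\le T .
\]
This proves \eqref{eq:claim}.

Sum \eqref{eq:claim} against $\omega$, and let $(M,M')$ be an optimal coupling of $(\mu,\nu)$. The contribution of each $G\in\{G_+,G_-\}$ is at most
\[
\E\Big[\frac{\sqrt2\,|M-M'|}{\eta}\big(G(M)+G(M')\big)-\frac{G(M)^2+G(M')^2}2\Big]\le\frac{2W_2(\mu,\nu)^2}{\eta^2}.
\]
This settles the finite case.

For general priors, first apply a finite quantizer whose $L^2$ error is at most $\delta$ under both priors. The quantized priors are within $W_2(\mu,\nu)+2\delta$ of each other. Composing with the kernel just constructed gives an $L^2(\mu+\nu)$ displacement of at most $\sqrt2\,\delta+2(W_2(\mu,\nu)+2\delta)/\eta$. This is less than $2\varepsilon'/\eta$ for small $\delta$.

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
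We have $J(\mu_n,\nu_n)\ge V(\mu_n)\to V(\mu)$, so only the upper limit needs proof. Represent encoders as $X=\gamma(M,\xi)$, where $\xi$ is independent and uniform on $[0,1]$. Fix a unit vector $u\in\R^k$. The functions
\begin{equation}\label{eq:gamma}
\gamma(m,\xi)=\gamma_0(m,\xi)+\delta|m|u,\qquad\gamma_0\text{ bounded and continuous},\quad\delta>0,
\end{equation}
are dense in $L^2(\mu\otimes d\xi)$. The MMSE under $\mu$ is an infimum, over bounded continuous decoders, of $L^2$-continuous functionals of $\gamma$. It is therefore upper semicontinuous in $\gamma$. Given $\tau>0$, we can thus choose $\gamma$ of the form \eqref{eq:gamma} whose team cost is at most $V(\mu)+\tau$. In the hard case we can also require $\E_\mu|X|^2<P$, since an open ball in $L^2$ is dense in its closure.

Let $g_n$ and $g$ be the best responses to $\gamma$ under $\nu_n$ and $\mu$. For $y$ in a compact set, the continuous functions $\varphi(y-\gamma(m,\xi))$ and $m\varphi(y-\gamma(m,\xi))$ are uniformly bounded, as are their gradients in $y$. Weak convergence and \eqref{eq:br} therefore give $g_n\to g$ locally uniformly.

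By tightness, the density $p_n$ of $Y$ under $\nu_n$ satisfies $p_n(y)\ge\frac12\varphi(0)e^{-(|y|+C)^2/2}$ for all $n$. Jensen's inequality gives
\[
\exp\Big(\tfrac12\E_{\nu_n}\big[|y-X|^2\mid Y=y\big]\Big)\le\E_{\nu_n}\big[e^{|y-X|^2/2}\mid Y=y\big]=\frac{\varphi(0)}{p_n(y)} .
\]
Since $\delta|M|\le|X|+\sup|\gamma_0|$, it follows that $|g_n(y)|\le C(1+|y|)$ uniformly in $n$.

Choose $M_n\sim\mu_n$ and $M\sim\mu$ with $M_n\to M$ in $L^2$, independently of $(\xi,Z)$. As $\gamma$ is continuous and grows linearly, $X_n=\gamma(M_n,\xi)\to X$ in $L^2$. In the hard case, $\gamma$ is therefore admissible for $\mu_n$ when $n$ is large. Finally, $g_n(X_n+Z)\to g(X+Z)$ in probability, and the growth bound makes the squared norms uniformly integrable. The convergence thus holds in $L^2$, and $\limsup_nJ(\mu_n,\nu_n)\le V(\mu)+\tau$. Let $\tau\downarrow0$.

\subsection{Proof of Theorem~\ref{thm:tv}}\label{app:tv}
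Use the encoder of Lemma~\ref{lem:team} for $\mu$, so that $R\le\|g_\nu(Y)-g_\mu(Y)\|_\mu^2$ by \eqref{eq:orth}. Let $q(y|m)$ be the conditional density of $Y$, and let $p_\mu$ and $p_\nu$ be its densities under the two priors. Then
\begin{align*}
p_\mu(y)\big(g_\mu(y)-g_\nu(y)\big)&=\int(m-g_\nu(y))\,q(y|m)\,(\mu-\nu)(dm),\\
p_\nu(y)\big(g_\mu(y)-g_\nu(y)\big)&=\int(m-g_\mu(y))\,q(y|m)\,(\mu-\nu)(dm).
\end{align*}
Both decoders take values in the ball. Taking norms in the first identity and integrating gives $\E_\mu|g_\mu(Y)-g_\nu(Y)|\le2L\|\mu-\nu\|_{\TV}$. Since $|g_\mu-g_\nu|\le2L$, the bound for the hard constraint follows.

Under the soft constraint, the inputs used for source values in the ball satisfy $|x|\le B=2L/\sqrt\lambda$. The second identity and \eqref{eq:psi} give $|g_\mu(y)-g_\nu(y)|\le2Le^{2B|y|+B^2/2}\|\mu-\nu\|_{\TV}$. Squaring and using $|Y|\le B+|Z|$ completes the proof.

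\subsection{Proof of Theorem~\ref{thm:soft}}\label{app:soft}
Multiplying the source by $b$ and $\lambda$ by $b^2$ multiplies all costs by $b^2$. It is therefore enough to treat one value of $\lambda$. Fix a sufficiently small $p$. Constants below may depend on $p$ and on the value of $\lambda$ chosen in Step~1. Let $\mathcal G$ be the set of Borel functions $g:\R\to[0,1]$. For a prior $\rho$ on $[0,1]$ we have $V(\rho)=\min_{g\in\mathcal G}\int F_g\,d\rho$. For $g\in\mathcal G$ and $m\in[0,1]$, the function $c_g$ is continuous and the minimizers of $c_g(m,\cdot)$ lie in $I=[-\lambda^{-1/2},\lambda^{-1/2}]$.

\emph{Step 1: A nondegenerate team optimum for $\rho_p$.} Let $N\sim\rho_p$, and put
\[
\pi(A)=p(1-p)A^2,\qquad v_\lambda(A)=\E\big(N-\E[N\mid AN+Z]\big)^2+\lambda\pi(A).
\]
The even function $v_\lambda(A)$ is the team cost of the encoder $X=A(N-p)$. Given $g\in\mathcal G$, let $x_i$ minimize $c_g(i,\cdot)$ for $i=0,1$, and let $g_{x_0,x_1}$ be the posterior mean for the encoder $X=x_N$. By \eqref{eq:orth},
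\begin{equation}\label{eq:decomp}
\int F_g\,d\rho_p=v_\lambda(x_1-x_0)+\lambda(\E x_N)^2+\E\big[(g-g_{x_0,x_1})^2(x_N+Z)\big].
\end{equation}
Hence $V(\rho_p)=\min_{A\ge0}v_\lambda(A)$, which is concave in $\lambda$. A concave function has a second-order expansion at almost every point. Fix such a point $\lambda\in(\frac1{64\ell},\frac1{32\ell})$, and let $\pi^*$ be the derivative there. For all $A$ and all small $|h|$,
\[
v_\lambda(A)+h\pi(A)\ge V(\rho_p)+h\pi^*-Ch^2 .
\]
Taking $h$ to be a small multiple of $\pi^*-\pi(A)$ gives $v_\lambda(A)-V(\rho_p)\ge c(\pi(A)-\pi^*)^2$ on bounded sets. In particular, a minimizer $A^*\ge0$ has $\pi(A^*)=\pi^*$. The encoder $X=4\sqrt\ell\,N$ with threshold decoding shows that $V(\rho_p)\le p/2+p^2<v_\lambda(0)$. Thus $A^*>0$, and
\begin{equation}\label{eq:growth}
v_\lambda(A)-V(\rho_p)\ge c\,(A-A^*)^2\qquad(0\le A\le2\lambda^{-1/2}).
\end{equation}
Let $x_i^*=A^*(i-p)$, $g^*=g_{x_0^*,x_1^*}$ and $a=a_{g^*}$. By optimality, $x_i^*$ minimizes $c_{g^*}(i,\cdot)$.

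\emph{Step 2: The best response to $g^*$ has a jump.} We have $\pi^*\le p/\lambda\le64p\ell\le1$, so \eqref{eq:rare} applies. Since $\E a(x_N^*)=p$, we have $a(x_0^*)\le2p$. By \eqref{eq:mmse}, $a(x_1^*)\ge\frac12-p$.

Put $\alpha=1/512$. If $a(x)=\alpha$, then $x^2>\ell/2$ by \eqref{eq:rare}. For $m\in[0,1]$ this gives
\[
c_{g^*}(m,x)\ge m^2-2\alpha+\tfrac1{128}>m^2+2p\ge c_{g^*}(m,0),
\]
so such an $x$ is never a minimizer. Consider the set of $m\in[0,1]$ that have a minimizer with $a\le\alpha$, and the set of those that have a minimizer with $a\ge\alpha$. These sets are closed, cover $[0,1]$, and contain $0$ and $1$, respectively. They therefore share a point $t$. Consequently $c_{g^*}(t,\cdot)$ has minimizers $x_-$ and $x_+$ with $\kappa:=a(x_+)-a(x_-)>0$.

\emph{Step 3: Adding a small atom at $t$.} For $0<w\le1/2$, let
\[
\rho=(1-w)\rho_p+w\delta_t,\qquad V_w=(1-w)V(\rho_p)+wF_{g^*}(t).
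\]
Take $g\in\mathcal G$ and put $\Delta=\int F_g\,d\rho_p-V(\rho_p)$. Replacing $g(y)$ by $g(-y)$ does not change $F_g$, so we may assume $x_1\ge x_0$ in \eqref{eq:decomp}. Then \eqref{eq:decomp} and \eqref{eq:growth} give
\[
|x_i-x_i^*|\le C\sqrt\Delta\quad(i=0,1),\qquad\E\big[(g-g_{x_0,x_1})^2(x_0+Z)\big]\le C\Delta .
\]
The value $g_{x_0,x_1}(y)$ is the logistic function of $\log\frac p{1-p}+(x_1-x_0)y-\frac12(x_1^2-x_0^2)$. Hence $|g_{x_0,x_1}(y)-g^*(y)|\le C(1+|y|)\sqrt\Delta$. For $x\in I$, the Cauchy--Schwarz inequality gives
\[
\E\big[|g-g_{x_0,x_1}|(x+Z)\big]\le e^{(x-x_0)^2/2}\sqrt{C\Delta}.
\]
It follows that $|F_g(t)-F_{g^*}(t)|\le2\sup_{x\in I}\E[|g-g^*|(x+Z)]\le C\sqrt\Delta$. Therefore $\int F_g\,d\rho\ge V_w+(1-w)\Delta-Cw\sqrt\Delta$. Minimizing over $\Delta$ and $g$, we obtain a constant $C_1>0$, independent of $w$, such that
\begin{equation}\label{eq:atom}
V(\rho)\ge V_w-C_1w^2 .
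\end{equation}

\emph{Step 4: Splitting the atom.} Let $s=4C_1w/\kappa$. Take $w$ small enough that $s\le\kappa/8$ and $t\pm s\notin\{0,1\}$, and define
\[
\mu=(1-w)\rho_p+\tfrac w2\delta_{t-s}+\tfrac w2\delta_{t+s},\qquad
\nu=(1-w)\rho_p+\tfrac w4\delta_{t-s}+\tfrac{3w}4\delta_{t+s}.
\]
This is the setting of Lemma~\ref{lem:split} with $\eta=1/2$, where $U=\pm1$ at $t\pm s$ and $U=0$ elsewhere. Sending $x_i^*$ at $i\in\{0,1\}$ and $x_\pm$ at $t\pm s$, and decoding with $g^*$, gives
\begin{equation}\label{eq:splitup}
V(\mu)\le V_w-ws\kappa+ws^2 .
\end{equation}
For any encoder, let $\zeta=j-V(\mu)$, where $j$ is its cost against $g_\nu$. The first bound of Lemma~\ref{lem:split} gives $|\beta|\le\sqrt\zeta$. The second bound, with \eqref{eq:atom} and \eqref{eq:splitup}, then gives
\[
\zeta+4s\sqrt\zeta\ge ws\kappa-C_1w^2-2ws^2\ge\tfrac12ws\kappa=2C_1w^2 .
\]
Since $s$ is a fixed multiple of $w$, this forces $\zeta\ge cw^2$. Hence $R(\mu,\nu)\ge cw^2$. Both priors are supported in $[-1,2]$, and
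\[
W_2(\mu,\nu)^2\le ws^2\le Cw^3,\qquad\|\mu-\nu\|_{\TV}=w/2 .
\]
Letting $w\downarrow0$ proves the theorem.

\end{document}
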